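# EVERY PROBLEM IN NP IS EQUIVALENT TO INTEGER PROGRAMMING WITH A FIXED CONSTRAINT PATTERN

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fix a system of linear inequalities Ax ≥ b, and consider the integer programs obtained by imposing copies of it on arbitrary tuples of variables. When the system has finitely many integral solutions, the feasibility problem for these programs is known to be in P or NP-complete. It is shown here that without this restriction every problem in NP is equivalent, under polynomial-time Turing reductions, to such a feasibility problem. One matrix A serves for all problems, and only b changes. This matrix can be taken to have entries 0, 1 and −1, or instead to have at most one positive entry in each row. If P ≠ NP, it follows that some of these integer programming problems are neither in P nor NP-complete, and that no algorithm can tell from b whether the problem is in P.

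## 1. Introduction

Kannan and Monma [13] sought the source of the difficulty of integer programming by tabulating its special cases. Each case they could settle was in P or NP-complete. They also pointed out that NP-completeness persists for 0-1 programs whose rows have only a few fixed shapes, so that the difficulty lies in the structure of the constraints. This raises the question whether such a table can be completed: once the shapes of the constraints are fixed, is integer programming always either in P or NP-complete?

Call an integral matrix A with d columns, together with an integral vector b, a *pattern*. The problem IP(A,b) is: "Given a finite list of d-tuples of variables, can integers be assigned to the variables so that every tuple x in the list satisfies Ax ≥ b?" The pattern is not part of the input. The variables are unrestricted in sign, and a variable may occur several times, in one tuple or in many. Each tuple is called a *copy* of the pattern. Since integer programming is in NP [13], so is IP(A,b).

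If Ax ≥ b has finitely many integral solutions, then IP(A,b) is in P or NP-complete. This was proved by Schaefer [17] for 0-1 solutions, and by Bulatov [7] and Zhuk [19] in general. Jonsson and Lööw [11] proposed the study of fixed linear constraints on unbounded integers; see also the survey [4]. Classifications into P and NP-complete were obtained for constraints definable from order alone [6], and for families which contain addition and are definable from addition and the constant 1 [5].

Section 2 shows that the problems IP(A,b) represent all of NP up to polynomial-time equivalence. The constraints use no disjunctions, congruences or quantified auxiliary variables, so integrality is their only nonconvex feature. Section 3 draws the consequences and compares several variations.

## 2. A proof that every problem in NP is equivalent to some IP(A,b)

**Theorem 1:** *There are an integral matrix A and integral vectors b⁰ and b¹ with the following property. For every language L ⊆ {0,1}\* in NP there is an integer e ≥ 0 such that, for b = b⁰ + eb¹:*

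*(i) a polynomial-time algorithm transforms each word w into an instance of IP(A,b) which is feasible if and only if w ∈ L;*

*(ii) a polynomial-time algorithm, given any instance of IP(A,b), either correctly declares it infeasible, or produces a possibly empty list of words such that the instance is feasible if and only if all of them are in L.*

*The integer e is computable from a nondeterministic machine for L and its polynomial time bound. The matrix A can be chosen with at most one positive entry in each row. It can instead be chosen with all entries in {0, 1, −1}.*

The closest earlier results are those of Feder and Vardi [10], who showed that certain logical classes represent all of NP, and of Bodirsky and Grohe [3], who showed that every decision problem is equivalent to a constraint satisfaction problem over some infinite structure; see also [2]. The plan of making badly formed instances easy comes from [3] and [10]. Those constructions are not confined to linear inequalities.

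The substance of Theorem 1 is (ii). The pattern must be able to express a computation, yet no way of connecting its copies may express anything harder than L. A wrongly connected copy should therefore be either contradictory or without effect. A 0-1 variable cannot in general switch off an inequality on unbounded variables, because the nonempty sections of a polyhedron obtained by fixing that variable all have the same recession cone. We shall use the magnitudes of the variables as the switch.

**Proof of Theorem 1:**

We first express membership in L by a chain of one-to-one maps acting on a single integer. For p ≥ 1 put

$$G_p(y)=y+\lfloor y/p\rfloor .$$

This map is strictly increasing on the integers. For integers y and y′,

$$y'=G_p(y)\quad\text{if and only if}\quad 0\le (p+1)y-py'\le p-1. \tag{1}$$

The *elementary maps* are the identity, the shifts y ↦ y ± 1, the maps $G_1,\dots,G_{17}$, and the partially defined inverses of $G_1,\dots,G_{17}$. Each is one-to-one. The graph of each is the set of integral solutions of two inequalities in which y and y′ have coefficients of opposite signs. We call these inequalities its *strip*. Also, every elementary map y ↦ y′ satisfies

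$$|y'|+1\le 2(|y|+1). \tag{2}$$

**Lemma 1:** *Let m ≥ 1, 0 ≤ r₁ < … < rₘ < p ≤ 18 and 0 ≤ s₁ < … < sₘ < q ≤ 18. The partial map*

$$pk+r_i\mapsto qk+s_i\qquad(k\in\mathbb Z,\ 1\le i\le m),$$

*with exactly this domain, is a composition of elementary maps.*

**Proof:** The elementary maps are closed under inversion, so it is enough to obtain the map mk + i − 1 ↦ pk + rᵢ. We use induction on p. For p = m this map is the identity.

For p > m, choose r in {0, …, p−1} different from all the rᵢ. Decrease by one those rᵢ which exceed r, and take the map given by induction for these residues modulo p−1. Follow it by

$$y\mapsto G_{p-1}(y-r)+r+1 .$$

For 0 ≤ j ≤ p−2, this sends (p−1)k + j to pk + j if j < r, and to pk + j + 1 if j ≥ r. The composition is the required map. ∎

Write H = G₂, so that H(2k+δ) = 3k+δ for δ ∈ {0,1}. The graph of the restriction of H to integers of parity δ is given by

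$$3y-2y'=\delta. \tag{3}$$

We count the two equations (3) as strips too. A *run* of a list f₁, …, fₘ of partial maps is a sequence of integers y₀, …, yₘ with yᵢ = fᵢ(yᵢ₋₁) for all i.

**Lemma 2:** *Let L be in NP. Given n ≥ 0, one can compute in time polynomial in n an integer N and a list Σₙ of at least two elementary maps, in which n interior entries equal to H are designated as reading steps, with the following properties. For w ∈ {0,1}ⁿ, let Σₙ(w) be obtained by restricting the i-th reading step to integers of parity wᵢ, for each i. Then:*

*(a) Σₙ(w) has a run if and only if w ∈ L;*

*(b) for every w, deleting the first entry of Σₙ(w) leaves a list with a run, and so does deleting the last entry;*

*(c) the runs in (a) and (b) can be chosen with 0 ≤ y₀ < 2^{N+2}.*

The proof uses parity sequences as in Terras [18], and undoes computations as in Bennett [1]. Computing with maps that are linear on residue classes goes back to Conway [8]. The NP-completeness of integer inequalities with two variables each is due to Lagarias [16].

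**Proof:** For an integer u, let ξᵢ(u) be the parity of Hⁱ(u). For j ≤ i we have

$$H^j(u+2^i)=H^j(u)+3^j2^{i-j}.$$

Adding 2ⁱ to u therefore changes ξᵢ and preserves ξ₀, …, ξᵢ₋₁. Hence every 0-1 vector $(\xi_0,\dots,\xi_{N+1})$ arises from some u with $0\le u<2^{N+2}$.

By the proof of Cook's theorem [9], we can compute a formula φₙ in variables $\xi_1,\dots,\xi_N$, with N ≥ n, which is a conjunction of clauses of at most three literals and has the following property: w ∈ L if and only if φₙ has a satisfying assignment with ξᵢ = wᵢ for 1 ≤ i ≤ n. Add the two literals "ξ₀ = 1" and "$\xi_{N+1}=1$" to every clause.

By Lemma 1, the following maps are compositions of elementary maps. Here β, δ ∈ {0,1}, and [δ=β] is 1 if δ = β and 0 otherwise.

- SPREAD: k ↦ 6k.
- MOVE: 12k + r ↦ 18k + r, for 0 ≤ r ≤ 11.
- COUNT(β): 12k + 6δ + s ↦ 12k + 6δ + s + [δ=β], for 0 ≤ s ≤ 4.
- TEST: 6k + s ↦ 6k + s, for 1 ≤ s ≤ 5.

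Thus MOVE sends 6a + s to 6H(a) + s for 0 ≤ s ≤ 5, and COUNT(β) increases s when a has parity β.

Consider one enlarged clause. Apply SPREAD. Then, for i = 0, …, N+1, apply COUNT(β) for each literal "ξᵢ = β" of the clause, followed by one MOVE. There are at most five literals, so this composition is defined on every integer u. It sends u to $6H^{N+2}(u)+s$, where s is the number of literals satisfied by ξ(u). Now apply TEST, and then undo the composition by applying the inverses of its elementary maps in reverse order. The result is the identity, restricted to those u for which ξ(u) satisfies the clause.

The list Σₙ consists, in order, of:

1. the map G₁, that is, y ↦ 2y;
2. the lists just constructed, one for each clause;
3. N+1 copies of H, numbered 0, …, N, of which those numbered 1, …, n are the reading steps;
4. the inverse of G₁.

A run of Σₙ(w) is determined by its second term u. An integer u gives a run exactly when ξ(u) satisfies all the enlarged clauses and

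$$\xi_0=0,\qquad \xi_i=w_i\ \ (1\le i\le n),\qquad \xi_{N+1}=0 .$$

This proves (a). Deleting the first entry removes the condition ξ₀ = 0, and ξ₀ = 1 satisfies all the enlarged clauses. Deleting the last entry does the same for $\xi_{N+1}$. This proves (b). In each case u can be taken in $[0,2^{N+2})$ and the run begins with u or u/2, which proves (c). ∎

We next fix a machine which will prescribe the order of the maps. A *label* is an elementary map or one of the words *open*, *close*, *read* and *break*. Write Σₙ as a sequence of labels, using *open* for its first entry, *close* for its last and *read* for its reading steps. Each label other than *read* and *break* *allows* the strip of the map it stands for. The label *read* allows either of the two strips (3).

For L in NP, write Nₙ for the integer N of Lemma 2. There is a program which prints the infinite sequence

$$\textit{break}^{\,N_0+2}\ \Sigma_0\ \ \textit{break}^{\,N_1+2}\ \Sigma_1\ \ \textit{break}^{\,N_2+2}\ \Sigma_2\ \cdots \tag{4}$$

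and finishes Σₙ in time polynomial in n. Exponents denote repetition.

Fix a one-tape universal Turing machine U which never halts and simulates any given printing program with polynomial slowdown. Give each state of U a label, arranged so that U passes once through a state labelled λ whenever the program prints λ. At all other times it is in states labelled by the identity. Let the states be 1, …, Q and the tape symbols 0, …, B−1, with 0 as the blank. The head moves at every step.

Describe the configuration at time t by a vector c(t) ∈ ℤ⁵. Its first two components are the state and the scanned symbol. The third and fourth are the contents of the tape to the left and right of the head, read as integers in base B with the least significant digit nearest the head. The fifth makes the sum of the components zero. The machine starts from

$$c(0)=(1,\,0,\,0,\,e,\,-1-e),$$

where e encodes the program for (4). This is the integer e of the theorem. It is computable as stated, and U does not depend on L.

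A *transition* is a triple τ = (q, a, a′) consisting of a state, the scanned symbol and the next symbol to be scanned. Its label is that of q. Suppose that U, in state q and scanning a, writes ā, enters state q̄ and moves right. The equations of τ, in unknowns c, c′ ∈ ℤ⁵, are

$$\begin{aligned}
&c_1=q,\quad c_2=a,\quad c_1'=\bar q,\quad c_2'=a',\\
&c_3'=Bc_3+\bar a,\quad c_4'=(c_4-a')/B,\\
&c_5'=-\bigl(\bar q+a'+Bc_3+\bar a+(c_4-a')/B\bigr),
\end{aligned}\tag{5}$$

with denominators cleared. For a move to the left, exchange the subscripts 3 and 4. When c = c(t), exactly one transition has an integral solution c′, and that solution is c(t+1). Call this transition τ(t).

Put

$$C=\max(B,61),\qquad Z_t=(Q+B+2)(e+1)\,C^t .$$

Both tape integers at time t are less than (e+1)Bᵗ, so |cⱼ(t)| ≤ Zₜ for all j. For t ≥ 0 and 1 ≤ j ≤ 6, define the *zone*

$$I(t,j)=[(10j-1)Z_t,\ (10j+1)Z_t].$$

The zones are disjoint and increase with the lexicographic order of (t,j). Since C ≥ 61, we have more precisely:

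$$\text{if } x=0 \text{ or } x \text{ lies in a zone before } I(t,j),\text{ then } x\le(10j-9)Z_t. \tag{6}$$

We now define finitely many patterns, which will be merged into one at the end.

The *start pattern* has variables z, x₁, …, x₅ and consists of the equations

$$z=-Z_0,\qquad x_j=10jZ_0+c_j(0)\quad(1\le j\le5). \tag{7}$$

An equation always stands for two inequalities.

There is a *step pattern* for each transition τ and each strip allowed by its label. Its variables are z, z′, x₁, …, x₆, x′₁, …, x′₆. A transition labelled *break* has a single step pattern, from which x₆, x′₆ and all conditions on them are omitted. We use the following abbreviations for linear forms:

$$Z=-z,\quad Z'=-z',\quad \rho_j=x_j-10jZ,\quad \rho_j'=x_j'-10jCZ,$$

$$\sigma=-(\rho_1+\dots+\rho_5)=150Z-(x_1+\dots+x_5).$$

The step pattern contains the inequalities

$$Z\ge1,\qquad 1\le Z'\le CZ,\qquad \sigma\ge0, \tag{8}$$

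$$0\le x_j\le(10j+1)Z,\qquad 0\le x_j'\le(10j+1)CZ\qquad\text{for all } j. \tag{9}$$

Its *intended conditions* are:

- (ρ₁, …, ρ₅) and (ρ′₁, …, ρ′₅) satisfy the equations of τ;
- (ρ₆, ρ′₆) satisfies the chosen strip;
- ρ₆ ≥ −Z and ρ′₆ ≥ −CZ.

Write these conditions as inequalities g ≥ 0, with g affine in z, x and x′. For each of them the pattern contains the inequality

$$g+M\sigma\ge0. \tag{10}$$

The integer M is chosen as follows. If Z ≥ 1 and (9) holds, every variable occurring in g has absolute value at most 61CZ. We can therefore choose M so that |g| ≤ MZ under these assumptions, for all of the finitely many g. We also take M larger than the absolute value of every coefficient of every g.

Thus (10) states the intended conditions when σ = 0, and it follows from Z ≥ 1 and (9) when σ ≥ Z. The step patterns do not depend on e, and the right-hand sides of (7) are affine in e.

Now take an arbitrary instance made from copies of these patterns, and let ν be the number of variables occurring in it. Call a variable a *clock* if it occupies a position z or z′.

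Draw an arc from z to z′ for each step copy. A clock is *reachable* if some directed path, possibly of length zero, leads to it from the clock of a start copy. Its *level* is then the least length of such a path, which is at most ν−1. Give all other clocks level ν+1. The level of a step copy is the level of its variable z. By (7) and (8), in every solution,

$$\text{a reachable clock } v \text{ of level } t \text{ satisfies } -v\le Z_t. \tag{11}$$

Place *marks* on variables by applying the following rules until nothing changes.

- The variable xⱼ of a start copy receives the mark (0,j).
- A step copy of level t becomes *active* when its variable xⱼ has the mark (t,j) for each j ≤ 5. Each of its variables x′ⱼ then receives the mark (t+1,j), and x₆, if present, receives the mark (t,6).

By induction, no mark has first component greater than ν and no copy of level ν+1 becomes active. The marking takes polynomial time.

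**Lemma 3:** *In every solution, a variable with mark (t,j) lies in I(t,j), and if j ≤ 5 it equals 10jZₜ + cⱼ(t). Moreover, every active copy of level t has Z = Zₜ, satisfies its intended conditions, and belongs to the transition τ(t).*

**Proof:** We follow the order in which the marks were placed. For start copies the claim is (7), together with |cⱼ(0)| ≤ Z₀.

Suppose that a copy of level t becomes active. The values of its variables x₁, …, x₅ are known by induction. Since the components of c(t) sum to zero,

$$\sigma=150(Z-Z_t).$$

By (8) and (11), Z = Zₜ and σ = 0. So the intended conditions hold, with (ρ₁, …, ρ₅) = c(t). The transition must therefore be τ(t), and (ρ′₁, …, ρ′₅) = c(t+1). This gives the claim for x′₁, …, x′₅. Finally, (9) and the intended lower bounds place x₆ in I(t,6) and x′₆ in I(t+1,6). ∎

Declare the instance infeasible in each of the following situations:

- (R1) A clock also occupies a position xⱼ or x′ⱼ.
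- (R2) A variable has two different marks.
- (R3) An active copy of level t belongs to a transition other than τ(t).
- (R4) In a step copy of level t, some xⱼ has a mark later than (t,j), or some x′ⱼ has a mark later than (t+1,j).

These declarations are correct. For (R1), clocks are negative and the other positions are nonnegative. For (R2) and (R3), use Lemma 3. In (R4) the level cannot be ν+1, so (11) applies, and Lemma 3 contradicts (9). All four situations can be recognized in polynomial time, simulating U for ν steps in the case of (R3).

Assume that none of them occurs. Define the *reduced system* as follows. For each variable v with a mark (t,6), it has an integer unknown $y_v$ of level t, subject to $|y_v|\le Z_t$. For each active copy having v and v′ in positions x₆ and x′₆, it requires $(y_v,y_{v'})$ to satisfy the strip of that copy.

**Lemma 4:** *The instance is feasible if and only if the reduced system is feasible.*

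**Proof:** By Lemma 3, a solution of the instance gives the solution $y_v=v-60Z_t$ of the reduced system.

Conversely, given a solution of the reduced system, assign:

- the value −Zₜ to each clock of level t;
- the value 10jZₜ + cⱼ(t) to each variable marked (t,j) with j ≤ 5;
- the value $60Z_t+y_v$ to each variable v marked (t,6);
- the value 0 to all remaining variables.

This is well defined because (R1) and (R2) do not occur. Every marked variable lies in its zone, and the start copies are satisfied.

Consider a step copy of level t. Its variable z′ has level at most t+1, so the conditions on Z and Z′ in (8) hold. The bounds (9) hold because (R4) does not occur.

If the copy is active, then σ = 0. Its transition is τ(t), because (R3) does not occur. The equations of the transition therefore hold, and the reduced system supplies the other intended conditions.

If the copy is not active, then for some j ≤ 5 its variable xⱼ is unmarked or has a mark earlier than (t,j). By (6), ρⱼ ≤ −9Z. By (9), each of the other four forms among ρ₁, …, ρ₅ is at most Z. Hence σ ≥ 5Z, and both σ ≥ 0 and (10) hold. ∎

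It remains to solve the reduced system. Regard its unknowns as vertices and its strips as arcs. An arc of level t leads from a vertex of level t to one of level t+1. The connected components, with directions ignored, can be treated separately.

Fix a component. The levels of its arcs form an interval of times, none of which is labelled *break*. Let fₜ be the map for the label at time t, with fₜ = H for *read*.

We claim that in any solution, vertices of the same level in this component have the same value. For s ≤ t put $F_{s,t}=f_{t-1}\circ\dots\circ f_s$, with $F_{s,s}$ the identity, and let $F_{t,s}$ be its partial inverse. Fix a vertex v of level s. Since the fₜ are one-to-one partial maps, induction along a walk from v shows that each vertex of level t on the walk has value $F_{s,t}(y_v)$. Taking t = s proves the claim.

In particular, if two arcs of the same level in the component carry different equations (3), the instance is infeasible, and we declare it so. Otherwise all arcs of one level carry the same strip. The solutions of the component are then precisely the runs of the resulting list of maps which satisfy |y| ≤ Zₜ at each level t.

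By (4), an interval of times without a *break* meets at most one list Σₙ, and its other labels are identities. At least Nₙ+2 steps precede such an interval when it meets Σₙ. Take any run supplied by Lemma 2(c), and repeat terms to accommodate the identities. By (2), its term at level t has absolute value at most 2ᵗ ≤ Zₜ. So these runs satisfy the bounds automatically. Two cases remain.

*Case 1: The levels of the arcs include both an* open *and a* close.

The component then covers all of one list Σₙ, and its reading steps spell a word w ∈ {0,1}ⁿ. By Lemma 2(a) and (c), the component is feasible if and only if w ∈ L. Put w on the output list.

*Case 2: They do not include both.*

If all the labels are identities, zero is a solution. Otherwise, complete the bits prescribed by the reading steps of the component to any word w ∈ {0,1}ⁿ. Apart from identities, the maps of the component form a consecutive part of Σₙ(w) which omits the first or the last entry. By Lemma 2(b) and (c), the component is feasible.

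The components and their words can be found in polynomial time. This proves (ii) for the finite family of patterns.

To prove (i), let w have length n, and let T be the time at which U passes the *close* of Σₙ. It is polynomially bounded in n. Take variables $z^t,x_1^t,\dots,x_5^t$ for 0 ≤ t ≤ T+1. Impose the start pattern at t = 0. For each t ≤ T, impose a step pattern for τ(t) between the variables with superscripts t and t+1.

From the *open* of Σₙ onward, let x′₆ of each copy be x₆ of the next, and choose the equations (3) according to w. For each earlier copy not labelled *break*, choose any allowed strip and use two new variables as x₆ and x′₆.

All step copies are active, and none of (R1)–(R4) occurs. One component of the reduced system falls under Case 1 and spells w. The others are single arcs and fall under Case 2. So the instance is feasible exactly when w ∈ L.

Finally we merge the patterns. Each has an integral solution: for a step pattern, take Z = Z′ = 1 and all other variables zero. Let A be the block diagonal matrix formed from all the patterns, and let b be the corresponding right-hand side. Then A is fixed and b = b⁰ + eb¹. A copy of (A,b) splits into copies of the separate patterns. Conversely, a copy of one pattern extends to a copy of (A,b) by putting new variables in the remaining positions. Neither operation affects feasibility, so (i) and (ii) hold for IP(A,b).

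Each row of this matrix has at most one positive entry. This is immediate for (7), (8) and (9), since Z = −z and Z′ = −z′. In (10), the choice of M makes the coefficients of z, x₁, …, x₅ negative. Among the remaining variables, g contains either at most one, or just x₆ and x′₆ with coefficients of opposite signs.

To obtain entries in {0, 1, −1} instead, let K be the largest absolute value of an entry of A. Replace each position of the pattern by K positions constrained to be equal, and replace each coefficient α by |α| coefficients ±1 on these positions. An instance for the new pattern becomes an equivalent instance for the old one when the variables constrained to be equal are identified. An instance for the old pattern becomes an equivalent one for the new pattern when the extra positions are filled with new variables. This completes the proof of Theorem 1. ∎

## 3. Variations of IP(A,b)

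Table I compares Theorem 1 with the known results for restricted patterns and for relaxations. We first record what the theorem says about particular right-hand sides. Throughout, A, b⁰ and b¹ may be taken from either version of the theorem.

Taking L to be graph isomorphism gives an integer programming problem which is polynomial-time equivalent to graph isomorphism. Taking L to encode the pairs (m,k) such that m has a divisor between 2 and k gives one which is polynomial-time equivalent to factoring. The two problems have the same matrix A.

**Corollary 1:** *Suppose that P ≠ NP. Then for some e the problem IP(A, b⁰+eb¹) is neither in P nor NP-complete. Moreover, no algorithm decides, given e, whether IP(A, b⁰+eb¹) is in P.*

**Proof:** By Ladner's theorem [15], if P ≠ NP then some language in NP is neither in P nor NP-hard under polynomial-time Turing reductions. Applying Theorem 1 to this language gives the first statement.

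For the second, let W be a Turing machine. Let L consist of the words w such that w encodes a satisfiable formula and W halts on empty input within |w| steps. A nondeterministic machine for L and a polynomial time bound can be computed from W, and hence so can e. If W never halts, then L is empty and IP(A, b⁰+eb¹) is in P. If W halts, then L differs from satisfiability in finitely many words, and IP(A, b⁰+eb¹) is NP-complete. The supposed algorithm would therefore solve the halting problem. ∎

For a general pattern, relaxing integrality gives a linear program, which is solvable in polynomial time [14]. A pattern made only of equations gives a system of linear Diophantine equations, which is also solvable in polynomial time [12]. Bounding all variables of the pattern by constants restores the division into P and NP-complete. Unless P = NP, the intermediate problems of Corollary 1 thus require integrality, inequalities and unbounded variables together.

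The two restrictions on A in Theorem 1 cannot be imposed together, unless P = NP. Under both, every inequality of an instance has the form

$$x_i\ge\beta+x_{j_1}+\dots+x_{j_k}\qquad\text{or}\qquad 0\ge\beta+x_{j_1}+\dots+x_{j_k},$$

with β an integer. As is well known, rounding down a real solution of such a system gives an integral solution, so the problem is in P.

| Restriction on the pattern | Variables | Complexity of feasibility |
|---|---|---|
| 1. None | real | P [14] |
| 2. Equations only | integer | P [12] |
| 3. All integral solutions are 0-1 | integer | P or NP-complete [17] |
| 4. Finitely many integral solutions | integer | P or NP-complete [7], [19] |
| 5. Entries of A in {0, 1, −1} | integer | Any problem in NP, up to equivalence (Theorem 1) |
| 6. At most one positive entry in each row of A | integer | Any problem in NP, up to equivalence (Theorem 1) |
| 7. Both 5 and 6 | integer | P |

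**Table I.**

Two variations are left open. The first allows a finite family of patterns, each consisting of a single inequality; our proof needs the rows of a pattern to be imposed together. The second requires all variables to be nonnegative; our proof uses the sign of a variable to distinguish the clocks.
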